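# Small Previews Suffice for Dataset Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyers of post-training data choose among datasets after seeing a preview of each. A preview must be large enough to guide the choice, yet too small to replace the purchase. We determine how large it must be under the gradient-matching utility of Zeng et al. (2026), when the buyer's target data are also scarce. We find the minimax regret of buying $k$ of $N$ datasets, up to universal constants, in terms of the preview size, the target sample size and the effective dimension $d$ of the gradient noise. At fixed accuracy, with equally many examples from each dataset and from the target, the necessary and sufficient number is of order $L+\sqrt{dL/k}$, where $L=\log(eN/k)$. Larger budgets therefore need smaller previews. Plug-in kernel mean matching (KMM) needs more than $d/k$ examples, and scoring datasets separately needs order $\sqrt{dL}$. Our method uses redundancy among the datasets to remove noise from their alignment with the target. For $k$ proportional to $N$, one convex quadratic program attains the optimal rate up to an $O(1/k)$ rounding term, including at sample sizes where training on the previews is provably useless.

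## 1 Introduction

Post-training data for large language models are increasingly bought from outside vendors, who disclose only a few examples before a sale. This practice faces Arrow's information paradox (Arrow, 1962): a buyer who has seen enough to judge the goods may no longer need to buy them.

Zeng et al. (2026) model the buyer's decision as gradient matching. Their KMM program rewards datasets whose gradients align with the target gradient and penalizes those whose gradients resemble each other. They bound the error of its scores under previews of size $m$ by $\widetilde O(kN/(\mu\sqrt m))$, where $\mu$ bounds the smallest eigenvalue of the Gram matrix from below. That analysis treats the target gradient as known and the norm of a per-example gradient as a constant. However, a buyer who knows the target gradient can follow it and buy nothing. A purchase matters when gradients are so noisy that neither the target sample nor the previews reveal a useful update.

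We ask: *can a buyer choose near-optimally while unable to estimate any of the gradients, and how many examples does this take?*

**Contributions.** (1) We determine the minimax regret of selection from previews, including its logarithmic factors, with no assumption on the Gram matrix (Thms. 3.3 and 3.4). (2) We give a convex variant of KMM that attains this rate, up to rounding, when $k\asymp N$ (Thm. 3.5). (3) We prove that plug-in KMM and per-dataset scores can need polynomially larger previews (Props. 3.1 and 3.2). (4) We bound what any training procedure can gain from the previews, which gives a range of preview sizes that escapes Arrow's paradox (Thm. 4.1).

## 2 Problem Setup

Let $g_0$ be the population gradient of the target task at the pretrained model, and let $G=[g_1,\dots,g_N]$ collect those of the auxiliary datasets. Write $K=G^\top G$ and $\beta=G^\top g_0$. The symbols $c,C,C_0,C_1$ denote positive universal constants.

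### 2.1 Modeling Assumptions

**Selection under fixed compute.** We use the isotropic quadratic model of Zeng et al. with unit curvature, in which a step $-v$ lowers the target loss by
$$U(v)=\langle g_0,v\rangle-\tfrac12\|v\|^2.$$
As in their fixed-compute protocol, the buyer chooses a set $S$ of $k$ datasets and mixes them uniformly. With $w_S=\mathbf 1_S/k$, define
$$u(w)=U(Gw)=\beta^\top w-\tfrac12w^\top Kw,\qquad \mathrm{Reg}(S)=\max_{|T|=k}u(w_T)-u(w_S).$$

**Limited access to both sides.** The buyer sees the gradients of $n$ target examples and of $m\ge3$ examples from each auxiliary dataset. All examples are independent. Put $q=\min\{m,n\}$.

**Assumption 2.1 (Gradient noise).** For $0\le i\le N$ we have $\|g_i\|\le1$. An example from source $i$ has gradient $g_i+\xi$, where
$$\mathbb Ee^{\langle a,\xi\rangle}\le e^{a^\top\Sigma_ia/2}\ \text{ for all }a,\qquad 0\preceq\Sigma_i\preceq I,\qquad \operatorname{tr}\Sigma_i^2\le d.$$

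A *market* is an instance satisfying this assumption. The buyer knows $d$ but not the $\Sigma_i$, and the number of model parameters is unrestricted. A market is *Gaussian* if it lies in $\mathbb R^d$ and all noise is $\mathcal N(0,I_d)$. Estimating even one gradient from its own examples then takes order $d$ of them.

## 3 Methodology

### 3.1 Plug-In and Per-Dataset Valuation

Let $\hat G$ and $\hat g_0$ be the empirical means. Plug-in KMM minimizes $\|\hat Gw-\lambda\hat g_0\|^2$ over an $\ell_1$ ball and buys the $k$ datasets with the largest weights. Its Gram matrix contains the preview noise on its diagonal, so it penalizes noise that would disappear after the purchase.

**Proposition 3.1 (Plug-in KMM).** *Let $N\ge2k$, $d\ge C_0\log N$ and $m\le d/k$. There is a market with a noiseless target and $\lambda_{\min}(K)\ge1/4$ such that, for every $\lambda>0$ and every positive radius, population KMM has regret $0$ and plug-in KMM has regret $1/8$ with probability at least $0.99$.*

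Another approach scores dataset $i$ by a common function of its own preview and the target sample, and buys the top $k$ with random tie-breaking. We call this a *per-dataset rule*. It covers gradient alignment, task-vector similarity and unbiased two-sample statistics.

**Proposition 3.2 (Per-dataset rules).** *Let $N\ge10k$, $d\ge C_0\log N$ and $mn\le d\log(eN/k)/10$. Every per-dataset rule has regret at least $0.01$, with probability at least $1/2$, on some Gaussian market.*

Both proofs are in App. C. The first obstacle is bias in the Gram matrix. The second is the noise of order $\sqrt{d/(mn)}$ in each estimated alignment.

### 3.2 Pooled Kernel Mean Matching

Split each preview into three folds of size $\lfloor m/3\rfloor$, with mean matrices $\hat G_1,\hat G_2,\hat G_3$. Set
$$\tilde K=\tfrac12(\hat G_1^\top\hat G_2+\hat G_2^\top\hat G_1),\qquad \tilde\beta=\hat G_3^\top\hat g_0.$$
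We estimate the alignment of $w$ by $\tilde\beta^\top\pi(w)$, where the *pooling map* $\pi$ depends only on $\tilde K$. For a parameter $L\ge1$, define
$$\Psi(L)=\sqrt{\frac Lq}+\frac1m\sqrt{\frac{dL}k}+\min\left\{\sqrt{\frac{dL}{mn}},\ \Big(\frac{dL}{kmq}\Big)^{1/4}\right\},\qquad \rho^2=C_1\left(\frac Lq+\sqrt{\frac{dL}{kmq}}\right).$$
If the first entry attains the minimum, let $\pi$ be the identity. Otherwise use the maps below.

#### 3.2.1 Pooled KMM as Subset Search

Take $L=L_0:=\log(eN/k)$ and scan the vectors $w_S$ in a fixed order. If an earlier *center* $z$ satisfies $(w_S-z)^\top\tilde K(w_S-z)\le\rho^2$, set $\pi(w_S)=z$. Otherwise make $w_S$ a center and set $\pi(w_S)=w_S$. Buy a set maximizing
$$\tilde\beta^\top\pi(w_S)-\tfrac12w_S^\top\tilde Kw_S.\tag{1}$$

#### 3.2.2 Pooled KMM as a Quadratic Program

Take $L=N/k$. Let $\pi(w)=\Pi w$, where $\Pi$ projects onto the eigenvectors of $\tilde K$ with eigenvalue above $k\rho^2$. With $\tilde K_+$ the positive semidefinite part of $\tilde K$, solve
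$$\max_{w\in\mathcal W}\ \tilde\beta^\top\pi(w)-\tfrac12w^\top\tilde K_+w,\qquad \mathcal W=\{w\in[0,1/k]^N:\mathbf 1^\top w=1\}.\tag{2}$$
Then apply dependent rounding (Srinivasan, 2001). While two coordinates $i,j$ lie in $(0,1/k)$, take a mean-zero random step along $e_i-e_j$ that sends one of them to $0$ or $1/k$ and stays in $\mathcal W$. After at most $N$ steps the result is some $w_S$.

**Example.** Suppose that $k$ of $N=O(k)$ datasets share one unit gradient and the rest have gradient zero. They create an eigenvalue $k$ in $K$, while the noise in $\tilde K$ has leading term $\sqrt{dN}/m$. The group is thus visible when $m\gg\sqrt{d/k}$, without any target data. Averaging over it divides the alignment noise by $\sqrt k$.

### 3.3 Statistical and Computational Analysis

**Theorem 3.3 (Regret of pooled KMM).** *On every market, rule (1) has regret at most $C\min\{1,\Psi(L_0)\}$ with probability at least $0.9$.*

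**Theorem 3.4 (Matching lower bound).** *Let $k\ge2$, $N\ge10k$, $d\ge C_0\log N$ and $m\le\max\{n,d\}$. For every selection rule, possibly randomized, there is a Gaussian market on which its regret is at least $c\min\{1,\Psi(L_0)\}$ with probability at least $0.15$.*

**Remark.** The last condition covers both a known target ($n\to\infty$) and all previews of size at most $d$. Unlike the example, Thm. 3.3 assumes no groups. The key idea is that every market is redundant at the level of subsets: the $\binom Nk$ updates $Gw_S$ contain at most $\exp(CL_0/\rho^2)$ points at mutual distance $\rho$. The previews locate such representatives, and the target sample is used only to compare them. Balancing the two errors gives the fourth root. See Apps. A and B for full proofs.

**Computational complexity.** Rule (1) enumerates subsets. Rule (2) adds one $N\times N$ eigendecomposition and a rounding step to a quadratic program of the same size as ordinary KMM.

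**Theorem 3.5 (Regret of the convex program).** *On every market, rule (2) has regret at most $C(\Psi(N/k)+1/k)$ with probability at least $0.9$.*

If $N/k$ is bounded, then $\Psi(N/k)\asymp\Psi(L_0)$. The rounding term is absorbed by $\Psi$ when $q\le k^2$, and is absent if fractional weights are allowed.

**Table 1.** Preview size for a small constant regret when $n=m$, under the hypotheses of the respective results.

| Method | Preview size |
|---|---|
| Plug-in KMM | $\Omega(d/k)$ |
| Any per-dataset rule | $\Omega(\sqrt{dL_0})$ |
| Pooled KMM, quadratic program (large $k$) | $O(N/k+\sqrt{dN}/k)$ |
| Pooled KMM, subset search | $O(L_0+\sqrt{dL_0/k})$ |
| Any rule | $\Omega(L_0+\sqrt{dL_0/k})$ |

## 4 Implications for Data Markets

**A small target sample is almost as good as a known target.** Solving $\Psi(L_0)\asymp\varepsilon$ gives the optimal preview size for small regret $\varepsilon$:
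$$\frac{L_0}{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac{dL_0}k}\quad(n\to\infty),\qquad\qquad \frac{L_0}{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac{dL_0}k}\,\min\Big\{\sqrt k,\frac1\varepsilon\Big\}\quad(n=m).$$
The ratio between the two is bounded independently of the dimension.

**Previews can guide a purchase without replacing it.** To measure what the previews give away, we rotate the market at random. This preserves $K$, $\beta$ and all subset utilities, and removes prior knowledge of the coordinates.

**Theorem 4.1 (Value of the previews themselves).** *Fix any Gaussian market with $N<d$, and apply a uniformly random orthogonal map to its gradients. Every update $\hat v$ computed from the previews and the target sample satisfies*
$$\mathbb E\,U(\hat v)\le\frac{n+m\|\beta\|^2}{2(d-N)}\le\frac{n+mN}{2(d-N)}.$$

The proof is in App. D. For instance, let $N=10k$, $k\asymp d^{1/2}$ and $m=n\asymp d^{1/3}$. As $d$ grows, the convex program (2) has vanishing regret on every market, while training on everything disclosed gains $O(d^{-1/6})$. At the same sample sizes, plug-in KMM and all per-dataset rules have constant worst-case regret.

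## 5 Related Work

**Valuation from limited samples.** The utility, the KMM program and the preview model come from Zeng et al. (2026). Kong and Valiant (2018) show that the attainable accuracy of isotropic linear regression can be estimated from $O(\sqrt d)$ examples. They also propose using this to certify a dataset without giving it away. That idea is theirs, and we determine its reach for joint selection against an unknown target. Ananthakrishnan et al. (2026) study the incentives to offer free samples. Lu et al. (2024) and Inane et al. (2026) prove lower bounds for selecting individual examples with a small validation set. They treat fully observed candidates rather than previews.

**High-dimensional estimation from many sources.** The closest statistical setting is that of Blanchard et al. (2024), who combine the empirical means of many tasks to estimate a target mean. Their loss measures the observed means, whereas ours measures the population means obtained after purchase. Thm. 4.1 shows that ours can be small when no useful estimate exists. Removing diagonal noise is standard in two-sample testing (Chen and Qin, 2010), and Chen et al. (2026) use it for batch selection. Datta and Zou (2017) convexify a corrected Gram matrix. The term $\sqrt{L/q}$ parallels convex aggregation (Tsybakov, 2003). A fourth-root threshold is known for clustering two Gaussians (Ndaoud, 2022), and our first lower-bound construction uses that mechanism. Our contribution is the sharp rate for arbitrary gradients and unequal sample sizes.

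## 6 Conclusion

Redundancy lowers the value of a collection of datasets, but it also makes that value easier to measure. Pooled KMM uses this to reach the optimal preview size. Our results are worst-case statements for the quadratic utility and honestly sampled previews, and we have not tested the method on language models. We leave open whether the optimal rate is attainable in polynomial time when $k\ll N$.

## A Finite-Sample Bounds on Regret

**Proof sketch.** We bound the error of $\tilde K$ relative to $K$. This shows that pooling moves each update by $O(\rho)$ and leaves few alignments to estimate. The third fold then estimates these uniformly.

Since $u\in[-3/2,1/2]$ on $\mathcal W$, regret is at most $2$. We may therefore assume $L\le q$. When pooling is used we have $\rho\le C\Psi(L)$, so we may also assume $\rho\le1$. Put
$$\kappa=\frac1m\sqrt{dL/k},\qquad \Delta_j=\hat G_j-G,\qquad \zeta=\hat g_0-g_0.$$

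Call a random vector $A$ *$s$-regular* if $\mathbb Ee^{\langle a,A\rangle}\le e^{sa^\top\Sigma a/2}$ for all $a$ and some $\Sigma$ with $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma^2\le d$. Its covariance is then at most $s\Sigma$. These matrices $\Sigma$ form a convex set and $\lfloor m/3\rfloor\ge m/5$. Hence $\Delta_jx$ is $5\|x\|^2/m$-regular for fixed $x$, and $\zeta$ is $1/n$-regular.

**Lemma A.1 (Top averages).** *Let $W_1,\dots,W_J$ be arbitrarily dependent. Let $T$ be the average of the $j$ largest $|W_i|$, and let $H\ge\log(2J/j)$.*

*(a) If $\mathbb Ee^{tW_i}\le e^{st^2/2}$ for all $i,t$, then $\mathbb ET\le\sqrt{2sH}$.*

*(b) If each $W_i$ is the inner product of an $s$-regular vector and an independent $s'$-regular vector, then $\mathbb ET\le2\sqrt{ss'}(\sqrt{dH}+H)$.*

*Proof.* For $t>0$, convexity gives $e^{tT}\le j^{-1}\sum_i(e^{tW_i}+e^{-tW_i})$. Thus
$$t\,\mathbb ET\le H+\max_{i,\pm}\log\mathbb Ee^{\pm tW_i}.$$
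Optimizing $t$ gives (a). For (b), let $A,B$ be the two vectors, with matrices $\Sigma,\Sigma'$, and let $Z$ be standard Gaussian. The matrix $\Gamma=\Sigma^{1/2}\Sigma'\Sigma^{1/2}$ satisfies $\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le d$. For $t^2ss'\le1/2$,
$$\mathbb Ee^{t\langle A,B\rangle}\le\mathbb Ee^{t^2sB^\top\Sigma B/2}=\mathbb Ee^{t\sqrt s\langle\Sigma^{1/2}Z,B\rangle}\le\mathbb Ee^{t^2ss'Z^\top\Gamma Z/2}\le e^{t^2ss'd}.$$
Take $t\sqrt{ss'}=\min\{\sqrt{H/d},1/\sqrt2\}$. ∎

**Lemma A.2 (Concentration of the Gram matrix).** *For rule (1), let $\mathcal X$ consist of all $w_S$ and $w_S-w_T$. For rule (2), let $\mathcal X=\{x:\|x\|^2\le1/k\}$. With probability at least $0.99$, all $x\in\mathcal X$ satisfy*
$$|x^\top(\tilde K-K)x|\le C\big(\|Gx\|\sqrt{L/m}+\kappa+L/m\big)\le\tfrac12\|Gx\|^2+\tfrac14\rho^2.\tag{3}$$

*Proof.* We have
$$x^\top(\tilde K-K)x=\langle Gx,(\Delta_1+\Delta_2)x\rangle+\langle\Delta_1x,\Delta_2x\rangle.$$
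For rule (1), $\log(2|\mathcal X|)\le4kL$ and each $\Delta_jx$ is $10/(km)$-regular. Apply Lem. A.1 to the maximum over $\mathcal X$. Part (a) bounds the expected maximum of $|\langle Gx/\|Gx\|,\Delta_jx\rangle|$ over $Gx\ne0$ by $C\sqrt{L/m}$. Part (b) bounds that of $|\langle\Delta_1x,\Delta_2x\rangle|$ by $C(\kappa+L/m)$.

For rule (2), let $\Pi_G$ project onto the range of $G$. The unit sphere of a space of dimension at most $N$ has a $1/4$-net of size at most $9^N$. An operator norm is at most twice the maximum of its bilinear form over two such nets. Lem. A.1 therefore gives
$$\mathbb E\|\Pi_G\Delta_j\|\le C\sqrt{N/m},\qquad \mathbb E\|\Delta_1^\top\Delta_2\|\le C(\sqrt{dN}+N)/m.$$
Since $N=kL$, these yield the same two bounds.

Markov's inequality proves the first inequality in (3). The second follows from AM–GM and $\kappa\le\sqrt{dL/(kmq)}$, for large enough $C_1\ge1$. ∎

**Lemma A.3 (Pooled alignment).** *Condition on folds 1 and 2, and suppose (3) holds. With the supremum over the feasible weights of the rule,*
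$$\mathbb E\sup_w|\tilde\beta^\top\pi(w)-\beta^\top w|\le C\Psi(L).$$

*Proof.* The map $\pi$ is now fixed, and $\zeta,\Delta_3$ keep their laws. With $z=\pi(w)$,
$$\tilde\beta^\top z-\beta^\top w=\langle g_0,G(z-w)\rangle+\langle\zeta,Gz\rangle+\langle g_0,\Delta_3z\rangle+\langle\zeta,\Delta_3z\rangle.\tag{4}$$

*Identity map.* The first term vanishes. On $\mathcal W$, a linear form is bounded by the average of its $k$ largest absolute coefficients. Apply Lem. A.1 with $J=N$, $j=k$ and $H=L$. The two middle terms contribute $C\sqrt{L/q}$, and the last contributes $C(\sqrt{dL}+L)/\sqrt{mn}$. This suffices because $L/\sqrt{mn}\le\sqrt{L/q}$.

For the other two maps, note that (3) gives, for $x\in\mathcal X$,
$$x^\top\tilde Kx\le\rho^2\ \Rightarrow\ \|Gx\|\le2\rho,\qquad x^\top\tilde Kx>\rho^2\ \Rightarrow\ \|Gx\|^2\ge\rho^2/2.\tag{5}$$
In both cases the first implication applies to $x=w-z$, so the first term of (4) is at most $2\rho$ in absolute value.

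*Centers.* Each center is some $w_T$, so the middle terms contribute $C\sqrt{L/q}\le C\rho$ as before. Let $\mathcal C$ be the set of centers. By (5), their images under $G$ are $\rho/\sqrt2$-separated. Sudakov's inequality (Vershynin, 2018, Thm. 7.4.1) states that a finite $\delta$-separated set $\mathcal A$ satisfies
$$\delta\sqrt{\log|\mathcal A|}\le C\,\mathbb E\max_{a\in\mathcal A}\langle Z,a\rangle.$$
Lem. A.1(a) gives $\mathbb E\max_S\langle Z,Gw_S\rangle\le\sqrt{2L}$. Hence $H:=\log(2|\mathcal C|)\le CL/\rho^2$. Also $H\le2kL$, and taking the geometric mean gives $H\le C\sqrt kL/\rho$. By Lem. A.1(b), the last term of (4) contributes at most
$$\frac{C(\sqrt{dH}+H)}{\sqrt{kmn}}\le\frac C\rho\left(\sqrt{\frac{dL}{kmn}}+\frac Lq\right)\le C\rho.$$

*Spectral projection.* Let $p_1,\dots,p_r$ be an orthonormal basis of the range of $\Pi$. Applying (5) to $p_l/\sqrt k$ gives $p_l^\top Kp_l\ge k\rho^2/2$. Since $\operatorname{tr}K\le N$, we get $r\le2L/\rho^2$. As $\|z\|^2\le1/k$, the squares of the last three terms of (4) are at most
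$$\frac{\|G^\top\zeta\|^2}k,\qquad\frac{\|\Delta_3^\top g_0\|^2}k,\qquad\frac1k\sum_{l\le r}\langle\zeta,\Delta_3p_l\rangle^2.$$
Their expectations are at most $L/n$, $5L/m$ and $5rd/(kmn)$. Each is at most $10\rho^2$. ∎

**Proof of Thms. 3.3 and 3.5.** Feasible weights satisfy $\|Gw\|\le1$, so (3) bounds the error of $w^\top\tilde Kw$ by $C\Psi(L)$. For rule (2), the first inequality in (3) and AM–GM also give $x^\top\tilde Kx\ge-C(\kappa+L/m)$ on $\mathcal X$. Replacing $\tilde K$ by $\tilde K_+$ thus changes the objective by at most $C\Psi(L)$.

By Lem. A.3 and Markov's inequality, with probability at least $0.98$ the estimated objective is uniformly within $C\Psi(L)$ of $u$. Its maximizer then loses at most twice this amount. This proves Thm. 3.3.

Rounding the solution $\hat w$ of (2) produces a martingale. Its increments $x$ are multiples of vectors $e_i-e_j$, so $\|Gx\|^2\le2\|x\|^2$. Orthogonality of the increments gives
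$$\mathbb E\|G(w_S-\hat w)\|^2\le2\,\mathbb E\|w_S-\hat w\|^2\le2/k.$$
Hence $\mathbb Eu(w_S)\ge u(\hat w)-1/k$, with the expectation over the rounding. Markov's inequality for $\max_{\mathcal W}u-u(w_S)\ge\mathrm{Reg}(S)\ge0$ proves Thm. 3.5. ∎

## B Minimax Lower Bound

**Proof sketch.** We hide useful groups among many candidates and draw their gradient directions at random. If the data say little about their positions, the buyer misses half of them with constant probability. Three constructions cover all terms of $\Psi$.

Put $L=L_0$ and $M=\lfloor N/k\rfloor\ge10$, so that $\log M\ge L/2$. We use the Donsker–Varadhan inequality
$$\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F.\tag{6}$$

Each construction has disjoint groups $(b,j)\in[B]\times[M]$ of $r$ datasets, with $k\le3rB$. The group $(b,j_b^*)$ is *hidden*, where $j^*$ is uniform on $[M]^B$. Let $x_{bj}$ be the fraction of group $(b,j)$ that is bought, so $\sum x_{bj}\le3B$. The *overlap* is $\omega=B^{-1}\sum_bx_{bj_b^*}$. Let $\mathbb P_{j^*}$ be the law of the data given $j^*$, averaged over the random directions. Unspecified gradients are zero.

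**Lemma B.1 (Missed groups).** *If one law $\mathbb Q$ satisfies $\mathrm{KL}(\mathbb P_{j^*}\|\mathbb Q)\le BL/1000$ for all $j^*$, then $\Pr(\omega\le1/2)\ge1/5$.*

*Proof.* Let $t=\frac1{10}\log M\ge L/20$. If the data follow $\mathbb Q$ independently of $j^*$, then for each realized purchase,
$$\mathbb E_{j^*}e^{tB\omega}\le\prod_b\Big(1+\frac{e^t-1}M\sum_jx_{bj}\Big)\le\exp(3Bte^t/M).$$
Applying (6) to the joint laws gives $\mathbb E\omega\le0.02+3M^{-0.9}<0.4$. Markov's inequality finishes the proof. ∎

**Lemma B.2 (Gaussian divergences).** *Let $v\sim\mathcal N(0,I_d/d)$. Consider two blocks of observations $a_lv+\xi_l$ with independent standard Gaussian noise. Let $y_0,y_1$ be the sums of $a_l^2/d$ over the two blocks.*

*(a) The divergence of their law from the law with second-block coefficients set to zero is at most $\frac d2y_1\min\{1,y_0+y_1\}$.*

*(b) The mutual information between the blocks is at most $\frac d2\min\{y_0,y_0y_1\}$.*

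*Proof.* The $d$ coordinates are independent, and each has covariance equal to the identity plus a rank-one matrix. Per coordinate, the two quantities are
$$\frac12\Big(y_1-\log\frac{1+y_0+y_1}{1+y_0}\Big)=\frac12\int_0^{y_1}\frac{y_0+t}{1+y_0+t}\,dt\quad\text{and}\quad\frac12\log\Big(1+\frac{y_0y_1}{1+y_0+y_1}\Big).\qquad∎$$

**Proof of Thm. 3.4.** Each construction uses at most $N+1$ random directions. Let $\mathcal E$ be the event that all their squared norms lie in $[0.9,1.1]$. By $\chi^2$ concentration, $\Pr(\mathcal E)\ge0.99$ for large $C_0$. On $\mathcal E$ the instances are Gaussian markets. We show that $\mathcal E$ and large regret occur together with probability at least $0.18$. Averaging then yields a fixed market with the claimed property. Set
$$\varepsilon=\min\left\{1,\ \max\left\{\sqrt{L/q},\ \min\Big\{\sqrt{dL/(mn)},\,(dL/(kmq))^{1/4}\Big\}\right\}\right\}.$$
It suffices to force regret $c\varepsilon$ and, separately, regret $c\min\{1,\kappa\}$.

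**Construction 1: regret $c\varepsilon$ when $m\le n$.** Take $B=k$, $r=1$ and $v\sim\mathcal N(0,I_d/d)$. Let $g_0=v/2$, and give the hidden datasets gradient $av$ with $a=\varepsilon/32$. Let $\mathbb Q$ be the law with $a=0$. By Lem. B.2(a),
$$\mathrm{KL}\le\tfrac12a^2km\min\{1,(n+a^2km)/d\}.$$
Either $\varepsilon^2\le L/m$, or both $\varepsilon^2\le dL/(mn)$ and $\varepsilon^4\le dL/(km^2)$. In each case $\mathrm{KL}\le kL/1000$, so Lem. B.1 applies. The utility is $\frac12\|v\|^2(a\omega-a^2\omega^2)$. On $\mathcal E\cap\{\omega\le1/2\}$, the regret is therefore at least $a/5$.

**Construction 2: regret $c\varepsilon$ when $n<m\le d$.** Here $L/d\le\varepsilon^2\le dL/(mn)$. With $c_1=10^{-8}$, put
$$B=\min\{k,\lceil c_1/\varepsilon^2\rceil\},\qquad r=\lfloor k/B\rfloor,\qquad a_0^2=c_1/1000,\qquad a=a_0\varepsilon\sqrt B/20.$$
Then $\phi:=rB/k\in[1/2,1]$ and $a\le a_0/10$. For large $C_0$, also $BL/d\le2c_1$. Draw independent $v_{bj}\sim\mathcal N(0,I_d/d)$ and give group $(b,j)$ the gradient $av_{bj}$. Let
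$$v_0=B^{-1/2}\sum_bv_{bj_b^*},\qquad g_0=a_0v_0.$$

*Information.* Let $\mathbb Q$ be the product of the marginal laws of the previews and of the target sample. Neither depends on $j^*$, and the divergence is their mutual information given $j^*$. An orthogonal change of basis among the hidden groups shows that the previews depend on $v_0$ only through $B^{-1/2}$ times the sum of the hidden groups' empirical means. This statistic is $av_0+\mathcal N(0,I_d/(rm))$. Lem. B.2(b) and $a^2r\le\varepsilon^2k$ give
$$\mathrm{KL}\le a_0^2\min\{n,\ \varepsilon^2kmn/d\}.$$
If $B=k$, the second entry is at most $BL$. Otherwise $B\ge c_1/\varepsilon^2$. Since $\varepsilon^2\le L/n$ or $\varepsilon^4\le dL/(kmn)$, the minimum is then at most $L/\varepsilon^2\le BL/c_1$. In both cases Lem. B.1 applies.

*Regret.* Put $V=a_0a\phi/\sqrt B\ge a_0^2\varepsilon/40$. At least $k-rB$ datasets have gradient zero. Padding the hidden groups with these gives the update $a\phi v_0/\sqrt B$, whose utility is at least $0.95V\|v_0\|^2$.

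Let $v_{bj}'=v_{bj}-B^{-1/2}\mathbf 1\{j=j_b^*\}v_0$. Given $j^*$, these Gaussian vectors are independent of $v_0$ and have covariance at most $I_d/d$. Let $T$ be the average of the $3B$ largest $|\langle v_0,v'_{bj}\rangle|$. Every purchase satisfies
$$u(w_S)\le\langle g_0,Gw_S\rangle\le V\big(\omega\|v_0\|^2+3\sqrt B\,T\big).$$
Given $v_0$ with $\|v_0\|^2\le1.1$, Lem. A.1(a) bounds the mean of $3\sqrt BT$ by $3\sqrt{2.2BL/d}<0.001$. So, with probability at least $0.18$, we have $\mathcal E$, $\omega\le1/2$ and $3\sqrt BT\le0.1$ together. The regret is then at least $0.3V$.

**Construction 3: regret $c\min\{1,\kappa\}$, even for a known target.** Let $g_0=e$ be the first basis vector and $v\sim\mathcal N(0,(I_d-ee^\top)/d)$. Take $B=\lfloor k/2\rfloor$, $r=1$ and $a^2=\min\{1,\kappa\}/50$. Give the hidden datasets gradient $-av$. Outside the groups, fix $B$ *anchor* datasets with gradient $e/2+av$. They fit because $B(M+1)\le N$.

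Let $\mathbb Q$ be the law with $a=0$. The per-coordinate bound of Lem. B.2(a), with $y_0=0$, gives
$$\mathrm{KL}\le\frac{a^4k^2m^2}{2d}\le\frac{kL}{5000}\le\frac{BL}{1000}.$$
Put $\phi=B/k\in[1/3,1/2]$. A purchase containing $k\alpha$ anchors has $\alpha\le\phi$ and utility
$$\alpha/2-\alpha^2/8-\tfrac12a^2\|v\|^2(\alpha-\phi\omega)^2.$$
Comparison with $\alpha=\phi$, $\omega=1$ shows that its regret is at least
$$\tfrac38(\phi-\alpha)+\tfrac12a^2\|v\|^2(\alpha-\phi\omega)^2.$$
If $\omega\le1/2$, one of $\phi-\alpha$ and $\alpha-\phi\omega$ is at least $1/12$. On $\mathcal E$ the regret is then at least $ca^2$. ∎

## C Lower Bounds for the Baselines

**Proof of Prop. 3.1.** Take orthonormal vectors $e,f,f_1,\dots,f_N$ and let $g_0=e$. There are $k$ *good* datasets with $g_i=(e+f_i)/2$ and $k$ *bad* ones with $g_i=(e+f_i+f)/2$. The rest have $g_i=f_i/2$. Then $K\succeq I/4$, the good set is optimal, and the bad set has regret $1/8$.

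Give each good dataset standard Gaussian noise on its own $d$-dimensional subspace, orthogonal to everything else. All other sources are noiseless. Let $\chi_i$ be the squared norm of the averaged noise. Half the plug-in objective equals
$$\frac12\Big(\lambda-\frac12\sum_{\text{good, bad}}w_i\Big)^2+\frac18\|w\|^2+\frac18\Big(\sum_{\text{bad}}w_i\Big)^2+\frac12\sum_{\text{good}}\chi_iw_i^2.$$
It is strictly convex, so the bad weights are equal by symmetry. The remaining $N-2k$ weights vanish. The KKT conditions give
$$w_i=\frac\tau{1/4+\chi_i}\quad\text{(good)},\qquad w_i=\frac\tau{1/4+k/4}\quad\text{(bad)},$$
where $\tau$ is $\frac12(\lambda-\frac12\sum_iw_i)$ soft-thresholded at the multiplier of the $\ell_1$ constraint. We have $\tau>0$, since nonpositive weights cannot improve on $w=0$ while a small positive good weight does.

Population KMM has $\chi_i=0$ and buys the good set. By $\chi^2$ concentration, with probability at least $0.99$ all $\chi_i\ge d/(2m)>k/4$. Plug-in KMM then buys the bad set. ∎

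**Proof of Prop. 3.2.** Use $L,M$ from App. B. Draw independent $v_0,v_{k+1},\dots,v_N\sim\mathcal N(0,I_d/d)$. Set $g_0=\dots=g_k=v_0/2$ and $g_i=v_i/2$ for $i>k$.

Fix $1\le i\le k$. Buying $i$ implies the event $A$ that it ranks in the top $k$ among $\{i,k+1,\dots,N\}$. This event depends only on those previews, the target sample and the tie-breaking. If $g_i$ were an independent copy of $v_0/2$, exchangeability would give $\Pr(A)=k/(N-k+1)\le1/(M-1)$. By Lem. B.2(b), the divergence of the true law of these data from this one is at most $mn/(32d)\le L/320$. Applying (6) to $t\mathbf 1_A$ with $t=\frac1{10}\log M$ gives
$$\Pr(A)\le\frac1{16}+\frac{M^{0.1}}{M-1}<0.21.$$
So with probability at least $0.58$, at most half of the first $k$ datasets are bought.

With probability at least $0.98$, all squared norms of the $v_i$ lie in $[0.9,1.1]$ and $|\langle v_0,v_i\rangle|\le0.1$ for all $i>k$. On both events, $\langle v_0,g_0-Gw_S\rangle\ge0.2$. Hence $\mathrm{Reg}(S)=\frac12\|g_0-Gw_S\|^2\ge0.04/2.2>0.01$. Averaging yields a fixed market. ∎

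## D Value of the Previews

**Proof of Thm. 4.1.** The case $g_0=0$ is trivial. Otherwise write $g_0=\gamma z$ with $\|z\|=1$, and $g_i=(\beta_i/\gamma)z+h_i$ with $h_i\perp z$. Condition on $h_1,\dots,h_N$. By rotation invariance, $z$ is uniform on the unit sphere of their orthogonal complement, which has dimension $D\ge d-N$.

The $2j$-th moment of a coordinate on this sphere is $(2j-1)!!/\prod_{l=0}^{j-1}(D+2l)\le(2j-1)!!/D^j$. Therefore $\mathbb Ee^{\langle a,z\rangle}\le e^{\|a\|^2/(2D)}$. With $t=D/\gamma^2$, this gives $\mathbb E_ze^{tU(v)}\le1$ for every fixed $v$.

Let $\mathbb P$ be the joint law of $z$ and the data. Let $\mathbb Q$ keep the law of $z$ but generate the data independently, with means $0,h_1,\dots,h_N$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\big(n\gamma^2+m\|\beta\|^2/\gamma^2\big).$$
Applying (6) to $tU(\hat v)$ yields
$$\mathbb E\,U(\hat v)\le\frac{n\gamma^4+m\|\beta\|^2}{2D}.$$
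The theorem follows from $\gamma\le1$ and $\|\beta\|^2\le N$. ∎
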